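\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\olin}{\operatorname{ord}_{\mathrm{lin}}}
\newcommand{\oalg}{\operatorname{ord}_{\mathrm{alg}}}

\title{The least order of a differential equation for the normal probability
of a generic simplex along an algebraic path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The holonomic gradient method computes the normal probability of a polyhedron
by solving a differential equation along a path of polyhedra. Koyama's system
has $2^{d+1}-1$ unknowns for a simplex in $\mathbf R^d$ and $2^d$ for a
simplicial cone. We determine how far these numbers can be lowered by changing
both the path and the equation. Let $d\geq2$, and let the target polyhedron be
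generic, that is, defined by algebraically independent coefficients. Along every
algebraic path through it on which the probability is not constant, every
polynomial differential equation for the probability, linear or not, has order
at least $2^{d-1}+1$ for a simplex and at least $2^{d-2}+1$ for a simplicial
cone. Both bounds are attained by linear equations on explicit paths. They
follow from an exact formula for the order along any such path through a generic
polyhedron with a vertex. We also show that the least order of a homogeneous
linear equation with algebraic coefficients for the distribution function of the
range of $d$ independent standard normal variables is $\lfloor d^2/4\rfloor+1$.

\noindent{\bf Keywords:}
Holonomic Gradient Method, Orthant Probability, Algebraic Independence,
Tukey--Kramer Studentized Range
\end{abstract}

\section{Introduction}
To evaluate a function by the holonomic gradient method (HGM) of \cite{N}, one
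joins the target parameter to a point where the function is known, and
integrates an ordinary differential equation along the way. Koyama \cite{K}
carried this out for the probability content of bounded polyhedra in general
position and of simplicial cones. The latter case is that of orthant
probabilities. His unknowns are the Gaussian integrals over the faces, so there
are $2047$ of them for a ten-dimensional simplex.

The closest known lower bounds concern the underlying systems of partial
differential equations. Their holonomic rank is $2^d$ for the orthant
\cite{KT}, and equals the number of nonempty faces for a polyhedron in general
position \cite{K16}. These results do not bound the size of the HGM from below.
The method needs only one solution, and only on one curve. The curve may be
adapted to the target, and the equation may be replaced by a nonlinear one.
Orders can drop under restriction, as is familiar for Feynman integrals with
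special kinematics \cite{CV}. We know of no earlier lower bound for normal
probabilities of polyhedra that covers all algebraic paths.

In this paper we find the optimum for a generic target in dimension $d\geq2$.
The minimum in the following table is taken over all algebraic paths through the
target on which the probability is not constant, and over all polynomial
differential equations for the probability.
\begin{center}
\begin{tabular}{lcc}
 & unknowns in \cite{K} & least possible order\\ \hline
generic simplex & $2^{d+1}-1$ & $2^{d-1}+1$\\
generic simplicial cone & $2^d$ & $2^{d-2}+1$\\ \hline
\end{tabular}
\end{center}
Thus the order can be divided by a factor tending to four, and by no more. For
$d=10$ the least orders are $513$ and $257$. The saving requires a new starting
point: for a generic target, no algebraic path of the same combinatorial type
from the starting points of \cite{K} saves even one unknown. For every simplex we
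give a scheme with explicit starting data in which no system has more than
$2^{d-1}+2$ unknowns. Our results concern the size of the differential equation,
and we make no claim about running times.

The proof expresses the order through the motion of the distances from the
origin to the affine hulls of the faces. A face contributes an algebraically
independent function when both the face and the tangent cone along it deform
relative to the origin. We then show that, together with the exponential
functions coming from the vertices, these contributions amount to about a quarter
of the faces of a simplex or simplicial cone.

Several ingredients are borrowed. The differential formula for the face
integrals is a form of those of Schl\"afli, Plackett \cite{P}, Aomoto \cite{A}
and Koyama \cite{K16,K}. The path that is optimal for cones comes from
Plackett's differentiation with respect to one correlation. The independence
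argument is in the tradition of the Kolchin--Ostrowski theorem \cite{Ko} and of
the criterion for iterated integrals in \cite{DDMS}. The count uses parallel
squares of a cube, as does the proof of the minimum distance of Reed--Muller
codes \cite{R}.

Section \ref{sec:prev} recalls the differential formula and defines the orders.
Section \ref{sec:dist} studies the face distances, and Section \ref{sec:rel}
proves the exact formula for the orders. The sharp bounds are in Section
\ref{sec:hgm}. Section \ref{sec:range} treats the distribution of the range, for
which the system in \cite{K} has $\binom d2+1$ unknowns and the least linear
order is $\lfloor d^2/4\rfloor+1$.

\section{Previous Work and Notation}\label{sec:prev}
Let $d\geq2$. For a real $d\times n$ matrix $a$ with columns $a_j$ and
$b\in\mathbf R^n$, put
\[
P(a,b)=\{x\in\mathbf R^d\mid a_j^\top x+b_j\geq0\ (1\leq j\leq n)\}.
\]
We fix a target $P=P(\tilde a,\tilde b)$ which has a vertex and whose $n$
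inequalities define its facets. We call $P$ \emph{generic} if the entries of
$(\tilde a,\tilde b)$ are algebraically independent over $\mathbf Q$. This
excludes a set of parameters of measure zero. A generic polyhedron is simple, and
its combinatorial type does not change under small perturbations.

Let $\mathcal F$ be the set of nonempty faces, including $P$. For
$S\in\mathcal F$, let $p_S$ be the point of the affine hull of $S$ nearest to the
origin, and put
\[
c_S=|p_S|^2,\qquad u_S=\int_S e^{-|x|^2/2}\,dx>0,
\]
where $dx$ is the volume element of $S$. Thus $c_P=0$, a vertex $v$ has
$u_v=e^{-c_v/2}$, and the probability content is $\varphi=(2\pi)^{-d/2}u_P$. If
$J$ indexes the facets containing $S$ and $\alpha_J=(a_i^\top a_j)_{i,j\in J}$,
then
\begin{equation}\label{eq:c}
c_S=b_J^\top\alpha_J^{-1}b_J .
\end{equation}
By \cite[Section 4]{K}, Koyama's unknown $g^J$ equals
$(2\pi)^{-d/2}(\det\alpha_J)^{-1/2}u_S$.

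An \emph{algebraic path through $P$} is a real analytic map
$\gamma(t)=(a(t),b(t))$ whose entries are algebraic over $\mathbf C(t)$ and which
satisfies $\gamma(t_0)=(\tilde a,\tilde b)$. We work near $t_0$, and a prime
denotes $d/dt$. Let $K$ be the algebraic closure of $\mathbf C(t)$ in the field
of convergent Puiseux series at $t_0$.

Write $T\lessdot S$ if $T$ is a facet of $S$. In this case let $h_{ST}$ be the
signed distance from $p_S$ to the affine hull of $T$, measured along the outer
normal of $T$ in $S$. Then $h_{ST}^2=c_T-c_S$. A \emph{ridge} $R$ of $S$ is a
face of codimension two in $S$, and $\theta_{SR}$ denotes the interior dihedral
angle of $S$ at $R$. On an algebraic path, $c_S$, $h_{ST}$ and
$e^{\sqrt{-1}\theta_{SR}}$ belong to $K$.

In this notation the Pfaffian equation of \cite{K16} takes the following form.
We include its short derivation.

\begin{lemma}\label{lem:ode}
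In an analytic family of simple polyhedra of fixed combinatorial type,
\begin{align}
u_S'&=-\tfrac12c_S'u_S+\sum_{T\lessdot S}h_{ST}'u_T
 +\sum_{R\text{ ridge of }S}\theta_{SR}'u_R,\label{eq:ode}\\
(c_R-c_S)\,\theta_{SR}'&=\sum_{R\lessdot T\lessdot S}
 \left(h_{TR}h_{ST}'-h_{ST}h_{TR}'\right).\label{eq:theta}
\end{align}
\end{lemma}
\begin{proof}
Take moving orthonormal coordinates $z$ on the affine hull of $S$, centered at
$p_S$. Then $|x|^2=c_S+|z|^2$, and $S$ is given by
$\langle\nu_T,z\rangle\leq h_{ST}$ with unit vectors $\nu_T$. Hence
\[
u_S'+\tfrac12c_S'u_S=\sum_{T\lessdot S}\int_T
 \left(h_{ST}'-\langle\nu_T',z\rangle\right)e^{-|x|^2/2}dx.
\]
The vector $\nu_T'$ is parallel to $T$. By the divergence theorem in $T$, the
term containing it equals $\sum_{R\lessdot T}\langle\nu_T',\nu_{TR}\rangle u_R$,
where $\nu_{TR}$ is the outer unit normal of $R$ in $T$.

Let $R=T_1\cap T_2$, $\nu_i=\nu_{T_i}$ and $\theta=\theta_{SR}$. We have
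$\langle\nu_1,\nu_2\rangle=-\cos\theta$ and
$\nu_{T_1R}=(\nu_2+\nu_1\cos\theta)/\sin\theta$, and symmetrically for $T_2$. The
coefficient of $u_R$ is therefore
$\langle\nu_1,\nu_2\rangle'/\sin\theta=\theta'$. This proves \eqref{eq:ode}.

Put $h_i=h_{ST_i}$ and $k_i=h_{T_iR}$. Then $k_1=(h_2+h_1\cos\theta)/\sin\theta$,
and symmetrically for $k_2$. It follows that
\[
(k_1+\sqrt{-1}h_1)(k_2+\sqrt{-1}h_2)=e^{\sqrt{-1}\theta}(c_R-c_S),
\qquad k_i^2+h_i^2=c_R-c_S.
\]
The imaginary part of the logarithmic derivative gives \eqref{eq:theta}. At a
point where $c_R=c_S$, both sides of \eqref{eq:theta} vanish.
\end{proof}

For the function $\varphi(t)$ on a path $\gamma$, define
\[
\olin(\gamma)=\dim_K\sum_{k\geq0}K\varphi^{(k)},\qquad
\oalg(\gamma)=\operatorname{trdeg}_K K(\varphi,\varphi',\varphi'',\dots).
\]
The first is the least order of a homogeneous linear equation for $\varphi$ with
coefficients in $K$. The second is the least $m$ such that
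$G(t,\varphi,\dots,\varphi^{(m)})=0$ for a nonzero polynomial $G$. We have
$\oalg\leq\olin$.

Suppose that $Y_1,\dots,Y_m$ solve a first-order system with
$Y_i'\in K(Y_1,\dots,Y_m)$, and that $\varphi$ lies in this field. Then all
derivatives of $\varphi$ lie in it, so $m\geq\oalg(\gamma)$. Thus $\oalg$ bounds
the number of unknowns of every such system, linear or not.

We call $\gamma$ \emph{nontrivial} if some $c_S$ is not constant. For generic $P$
this is equivalent to $\varphi$ being nonconstant. One direction follows from
Lemmas \ref{lem:ode} and \ref{lem:distinct}, and the other from Theorem
\ref{thm:exact}.

\section{Face Distances along a Path}\label{sec:dist}
Let $y=(y_S)_{S\in\mathcal F}$ be a family of numbers or of functions with
$y_P=0$. We put
\begin{align*}
A(y)&=\{S\mid y_T\neq y_S\text{ for some face }T\subset S\},\\
B(y)&=\{R\mid y_S\neq0\text{ for some face }S\supset R\},\\
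\rho(y)&=\dim_{\mathbf Q}\sum_{v\text{ vertex}}\mathbf Q\,y_v .
\end{align*}
Inclusions are not necessarily strict. The set $A(y)$ is closed upward, $B(y)$ is
closed downward, and $P\notin B(y)$. For a path we take $y_S=c_S'$. The aim of
this section is a lower bound for $|A\cap B|+\rho$.

\begin{lemma}\label{lem:distinct}
If $P$ is generic, the numbers $c_S$ $(S\neq P)$ are linearly independent over
$\mathbf Q$. In particular, the differences $c_T-c_S$ $(T\subsetneq S)$ are
nonzero and pairwise distinct.
\end{lemma}
\begin{proof}
A relation would hold identically for the rational functions \eqref{eq:c}. Let
$J$ be a maximal index set occurring in it. Choose a parameter at which one
$a_j$ with $j\in J$ is a general linear combination of the other $a_i$ with
$i\in J$, the remaining data being general. There the equations indexed by $J$
have no common solution, whereas $\alpha_I$ is regular for all $I\not\supset J$
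with $|I|\leq d$. As we approach this parameter, the term of $J$ tends to
infinity and the other terms stay bounded. This is a contradiction.
\end{proof}

A \emph{velocity} of a polyhedron is a vector in the image of the Jacobian of
$(a,b)\mapsto(c_S)_S$. A small deformation of a simplex or simplicial cone is
induced by affine maps $g_t$ with $g_0$ the identity. Differentiate
$c_S(t)=\min|g_tx|^2$, where $x$ runs over the affine hull of $S$. We find that
the velocities in these two cases are exactly the vectors
\begin{equation}\label{eq:q}
(q(p_S))_S,\qquad q\text{ a polynomial},\quad\deg q\leq2,\quad q(0)=0.
\end{equation}

We use two orthocentric models, each with $m$ facets. Let $w_0,\dots,w_m$ be
positive and algebraically independent over $\mathbf Q$, and let
$v_i=e_i/\sqrt{w_i}$ for orthonormal vectors $e_i$. The \emph{model cone} has
apex $v_0$ and edge directions $v_i-v_0$. The \emph{model simplex} has vertices
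$v_1,\dots,v_m$, and for it we replace $w_0$ by $0$. Each model is regarded as a
polyhedron in its own affine hull, with the origin at the point nearest to $0$.

Index the faces by the subsets $S$ of $[m]=\{1,\dots,m\}$, according to the $v_i$
that they contain. The empty set is the apex of the cone, and is not a face of
the simplex. Put
\[
L_S=w_0+\sum_{i\in S}w_i .
\]
The barycentric coordinates of $p_S$ are $w_i/L_S$ for $i\in S$, together with
$w_0/L_S$ for the cone. By \eqref{eq:q}, the velocities of a model are therefore
exactly the vectors
\begin{equation}\label{eq:model}
y_S=\psi(S)/L_S^2 .
\end{equation}
Here $\psi$ is any polynomial of degree at most two in the indicator vector of
$S$ with $\psi([m])=0$, and also $\psi(\emptyset)=0$ for the simplex. They form a
space of dimension $\binom{m+1}2$ for the cone and $\binom{m+1}2-1$ for the
simplex.

\begin{lemma}\label{lem:transfer}
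Let $\gamma$ be an algebraic path through a generic $P$. Let $\mathcal S$ be one
of the following:
\begin{itemize}
\item the faces containing a given face of codimension $m$, identified with the
faces of the model cone;
\item all faces of $P$, if $P$ is a simplex, identified with the faces of the
model simplex with $m=d+1$.
\end{itemize}
If the functions $c_S'$ $(S\in\mathcal S)$ are not all zero, then the model has a
nonzero velocity satisfying every $\mathbf Q$-linear relation among them.
\end{lemma}
\begin{proof}
Let $\mathcal J(a,b)$ be the Jacobian of $(c_S)_{S\in\mathcal S}$, and let $r$ be
the dimension of the velocity space $V$ of the model. Then
$\operatorname{rank}\mathcal J\leq r$. In the first case this holds because the
$c_S$ depend only on the $m$ signed distances of the facets and their $\binom m2$
angles. In the second it follows from \eqref{eq:q}. At some parameter the image
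of $\mathcal J$ is $V$: in the first case let the $m$ relevant inequalities
define the product of the model cone and $\mathbf R^{d-m}$, and in the second
take the model simplex.

Let the rows of a rational matrix $E$ span the relations, and suppose that $E$ is
injective on $V$. Then some $r\times r$ minor of $E\mathcal J$ is a nonzero
rational function over $\mathbf Q$. It does not vanish at $(\tilde a,\tilde b)$.
Hence $E$ is injective on the image of $\mathcal J(\gamma(t))$ for $t$ near
$t_0$. This forces $c_S'=0$ for all $S\in\mathcal S$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:two}
Let $y$ be a nonzero velocity of the model cone with $m\geq3$. Then
$y_S\notin\{0,y_\emptyset\}$ for some $S$ with $|S|\leq2$.
\end{lemma}
\begin{proof}
Otherwise $\psi(S)=\varepsilon_Sy_\emptyset L_S^2$ for $|S|\leq2$, where
$\varepsilon_S\in\{0,1\}$ and $\varepsilon_\emptyset=1$. These values determine
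$\psi$, so $y_\emptyset\neq0$. Quadratic interpolation gives
\[
0=\frac{\psi([m])}{y_\emptyset}
=\sum_{i<j}\varepsilon_{\{i,j\}}L_{\{i,j\}}^2
-(m-2)\sum_i\varepsilon_{\{i\}}L_{\{i\}}^2+\binom{m-1}2w_0^2 .
\]
This is an identity in $w$. The coefficients of $w_iw_j$ give
$\varepsilon_{\{i,j\}}=0$, and then those of $w_i^2$ give
$\varepsilon_{\{i\}}=0$. The remaining term is not zero, a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
Let $y$ be a nonzero velocity of either model, with $m\geq2$. Then
\[
|A(y)\cap B(y)|+\rho(y)\geq2^{m-2}.
\]
\end{lemma}
\begin{proof}
Write $T+i$ for $T\cup\{i\}$. A pair $\{i,j\}$ divides the subsets of $[m]$ into
$2^{m-2}$ \emph{squares} $\{T,\,T+i,\,T+j,\,T+i+j\}$, where $i,j\notin T$. The
number
\[
\Delta_{ij}=\psi(T+i+j)-\psi(T+i)-\psi(T+j)+\psi(T)
\]
does not depend on $T$.

\emph{Step 1. There is a pair $\{i,j\}\in A$ such that $\psi$ has a nonzero value
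on each of its squares.}

Some pair belongs to $A$. Otherwise $y$ has a single value $\eta$ on the faces
with $|S|\leq2$. Then $\psi-\eta L^2$ vanishes identically, and
$y_S=\eta=y_{[m]}=0$ for all $S$.

If $\Delta_{ij}\neq0$ for a pair in $A$, we take that pair. Suppose therefore
that $\Delta_{ij}=0$ for all pairs in $A$. For $\{i,k\}\notin A$ we have
$\Delta_{ik}=2y_{\{i\}}w_iw_k$. Consider, for $i\notin T$,
\[
\psi(T+i)-\psi(T)=\psi(\{i\})-\psi(\emptyset)+\sum_{k\in T}\Delta_{ik}.
\]
If $\{i\}\in A$, all pairs containing $i$ lie in $A$, so this difference does not
depend on $T$. If $\{i\}\notin A$, it equals
\[
y_{\{i\}}\,w_i\Bigl(w_i+2w_0+2\sum_{k\in T,\ \{i,k\}\notin A}w_k\Bigr).
\]
In both cases it vanishes either for all $T$ or for none. Call $i$
\emph{active} if it vanishes for none.

Since $\psi\neq0$ and $\psi([m])=0$, there is an active index $i$. If no pair
containing $i$ lies in $A$, then $\{k\}\notin A$ and $y_{\{k\}}=y_{\{i\}}\neq0$
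for all $k$, so all indices are active. In any case some pair in $A$ contains an
active index. This pair has the required property.

Fix such a pair. Call a square \emph{bad} if it contains no element of $A\cap B$.
It suffices to show that there are at most $\rho$ bad squares. In a bad square,
$T+i+j$ lies in $A$ and hence not in $B$, so $y_{T+i+j}=0$.

\emph{Step 2. Bad squares in which $T$ is a face.}

By Step 1 we have $T\in B$. Hence $T\notin A$, and $y_T$ is the value of $y$ at a
vertex. Each of $T+i$ and $T+j$ is outside $A$ or outside $B$, so its value is
$y_T$ or $0$. Step 1 now gives $y_T\neq0$, and $\Delta_{ij}=y_T\pi_T$, where
\[
\pi_T=L_T^2-\varepsilon_T(L_T+w_i)^2-\tilde\varepsilon_T(L_T+w_j)^2,
\qquad\varepsilon_T,\tilde\varepsilon_T\in\{0,1\}.
\]
In all four cases $\pi_T$ is a nonconstant polynomial in $L_T$. In particular
$\pi_T\neq0$, and so $\Delta_{ij}\neq0$ if such a square exists.

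The numbers $1/\pi_T$ are linearly independent over $\mathbf Q$. Indeed, a
relation would be an identity in $w$. Take a minimal set $T$ occurring in it, and
let $w_k\to\infty$ for all $k\in[m]\setminus(T+i+j)$. The term of $T$ is
unchanged and all others tend to zero, which is impossible. Thus the vertex
values $y_T=\Delta_{ij}/\pi_T$ of these squares are linearly independent over
$\mathbf Q$.

\emph{Step 3. The square with $T=\emptyset$ in the model simplex.}

If this square is bad, then $\Delta_{ij}=-y_{\{i\}}w_i^2-y_{\{j\}}w_j^2$, and the
vertex values $y_{\{i\}},y_{\{j\}}$ are not both zero. Suppose that both lie in
the $\mathbf Q$-span of the values found in Step 2. Then $\Delta_{ij}\neq0$, and
division by it gives an identity
\[
-1=\sum_{T\neq\emptyset}\frac{r_Tw_i^2+s_Tw_j^2}{\pi_T},
\qquad r_T,s_T\in\mathbf Q .
\]
The right side tends to zero when $w_k\to\infty$ for all $k\in[m]\setminus\{i,j\}$,
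a contradiction. So this square supplies one more independent vertex value.
\end{proof}

\begin{proposition}\label{prop:comb}
Let $\gamma$ be a nontrivial algebraic path through a generic $P$.
\begin{enumerate}
\item[(i)] For each $R\in B$ there is a face $S\in B\cup\{P\}$ which has $R$ as a
facet or ridge and satisfies $c_S'\neq c_R'$.
\item[(ii)] We have $|A\cap B|+\rho\geq2^{d-2}$. If $P$ is a simplex, then
$|A\cap B|+\rho\geq2^{d-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $R$ has codimension at least three, Lemmas \ref{lem:transfer} and
\ref{lem:two} give a face $S\supset R$ with $\dim S\leq\dim R+2$ and
$c_S'\notin\{0,c_R'\}$. This face lies in $B$. Let the codimension be at most
two. If $c_R'\neq0$, take $S=P$. If $c_R'=0$, take any $S\supset R$ with
$c_S'\neq0$.

(ii) Choose a vertex in $B$, and apply Lemma \ref{lem:transfer} to the faces
containing it. For a simplex, apply it to all faces. Neither restricting to
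$\mathcal S$ nor imposing further rational relations can enlarge $A$, $B$ or
$\rho$. Hence Lemma \ref{lem:count}, with $m=d$ or $m=d+1$, gives the bounds.
\end{proof}

\section{Relations among the Face Integrals}\label{sec:rel}
In this section $\gamma$ is an algebraic path through a generic $P$. For
$f\in K$, let $W(f)$ be the $\mathbf C$-span of all $g'/g$ with $g\in K^\times$
and all $h'$ with $h\in K$ and $h^2-f\in\mathbf C$. This space depends only on
$f'$. We have $h_{ST}'\in W(c_T-c_S)$, and $\theta_{SR}'\in W(0)\subset W(f)$ for
every $f$.

\begin{lemma}\label{lem:pole}
Let $f,r\in K$ and $r'-\frac12f'r\in W(f)$. Then $r$ is constant. If $f'\neq0$,
then $r=0$.
\end{lemma}
\begin{proof}
Work on a compact connected Riemann surface on which all the functions involved
are meromorphic. By the hypothesis, the form $dr-\frac12r\,df$ has at most a
simple pole at any point where $f$ is finite. So $r$ has no pole at such a point.

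At a pole of $f$ of order $\nu\geq1$, the form has a pole of order at most
$\nu/2+1$. If $r$ did not vanish there, the order would be at least $\nu+1$.
Thus $r$ is holomorphic everywhere and vanishes at every pole of $f$.
\end{proof}

\begin{lemma}\label{lem:echelon}
Let $M_1,\dots,M_N$ be a basis of a $K$-vector space. Let $D$ be an additive
operator with $D(rM)=r'M+rDM$ and
\[
DM_i=-\tfrac12c_i'M_i+\sum_{j<i}\omega_{ij}M_j,\qquad
c_i\in K,\quad\omega_{ij}\in W(c_j-c_i).
\]
Give $M_i$ the weight $c_i'$. Then every $D$-stable $K$-subspace has a basis of
vectors which have constant coefficients and are homogeneous for this weight.
\end{lemma}
\begin{proof}
Take the reduced echelon basis $G_p=\sum_jr_{pj}M_j$ $(p\in\Pi)$ of the subspace.
Here $r_{pp}=1$, and $r_{pj}=0$ if $j>p$ or $j\in\Pi\setminus\{p\}$. Put
$\beta_{pj}=\sum_{i>j}r_{pi}\omega_{ij}$. Comparison of the coefficients indexed
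by $\Pi$ gives
\[
DG_p+\tfrac12c_p'G_p=\sum_{q\in\Pi,\ q<p}\beta_{pq}G_q .
\]
For $j<p$ with $j\notin\Pi$, we obtain
\begin{equation}\label{eq:ind}
r_{pj}'-\tfrac12(c_j-c_p)'r_{pj}
=-\beta_{pj}+\sum_{q\in\Pi,\ j<q<p}\beta_{pq}r_{qj}.
\end{equation}

We show that $r_{pj}$ is constant, and is zero unless $c_j'=c_p'$. Use upward
induction on $p$ and, for fixed $p$, downward induction on $j$. The hypothesis for
$p$ gives $\beta_{pk}\in W(c_k-c_p)$ for all $k\geq j$. For $q<p$, the
coefficient $r_{qj}$ is a constant which vanishes unless $c_q'=c_j'$. So the right
side of \eqref{eq:ind} lies in $W(c_j-c_p)$, and Lemma \ref{lem:pole} applies.
\end{proof}

For a ridge $R$ of $S$, call $(S,R)$ \emph{decomposable} if
$c_T'\notin\{c_S',c_R'\}$ for some $T$ with $R\lessdot T\lessdot S$.

\begin{lemma}\label{lem:letters}
Let $f\in K$ be nonconstant, and consider the pairs of faces $(S,T)$ with
$T\subset S$ and $c_T'-c_S'=f'$.
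\begin{enumerate}
\item[(i)] The functions $h_{ST}'$ of the pairs with $T\lessdot S$ are linearly
independent over $\mathbf C$ modulo $W(0)$.
\item[(ii)] The functions $\theta_{ST}'$ of the indecomposable ridge pairs are
linearly independent over $\mathbf C$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each pair $e=(S,T)$, write $c_T-c_S=f+\delta_e$. The constants $\delta_e$ are
distinct by Lemma \ref{lem:distinct}. The elements $f+\delta_e$ lie in distinct
square classes of $\mathbf C(f)$, so their square roots are linearly independent
over $\mathbf C(f)$. For facet pairs, the same follows for
$h_e'=f'h_e/(2(f+\delta_e))$.

(i) If $\sum z_eh_e'\in W(0)$ with constants $z_e$, then $\sum z_eh_e$ is
constant by Lemma \ref{lem:pole}. Hence all $z_e$ vanish.

(ii) Let $e=(S,R)$ be indecomposable, and let $R\lessdot T\lessdot S$. One of
$h_{ST}$ and $h_{TR}$ is a nonzero constant, and the other belongs to a facet
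pair under consideration. By \eqref{eq:theta},
\[
\theta_e'=\frac{\lambda_1h_{e_1}'+\lambda_2h_{e_2}'}{f+\delta_e},
\]
where the facet pairs $e_1\neq e_2$ and the nonzero constants
$\lambda_1,\lambda_2$ depend on $e$. In a relation $\sum z_e\theta_e'=0$, the
coefficient in $\mathbf C(f)$ of each $h'$ must vanish. The fractions
$1/(f+\delta_e)$ are linearly independent over $\mathbf C$, so all $z_e$ vanish.
\end{proof}

Let $\omega_{ST}$ denote $h_{ST}'$ if $T$ is a facet of $S$, and $\theta_{ST}'$
if $T$ is a ridge of $S$. On the polynomial ring $K[X_S\mid S\in\mathcal F]$, let
$D$ be the derivation which extends $d/dt$ and satisfies
\[
DX_S=-\tfrac12c_S'X_S+\sum_T\omega_{ST}X_T .
\]
By \eqref{eq:ode}, the substitution $X_S\mapsto u_S$ carries $D$ to $d/dt$. We put
$E_{ST}=X_T\,\partial/\partial X_S$.

\begin{proposition}\label{prop:stable}
Let $Z$ be a $D$-stable $K$-subspace of this ring. If $T$ is a facet or ridge of
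$S$ and $c_T'\neq c_S'$, then $E_{ST}Z\subset Z$.
\end{proposition}
\begin{proof}
None of these operators raises the degree, so we may assume that $Z$ has bounded
degree. Order the monomials $\prod X_S^{k_S}$ by increasing $\sum k_S\dim S$, and
attach to each the function $c=\sum k_Sc_S$. Lemma \ref{lem:echelon} then
applies. Consequently $Z$ contains the homogeneous components of its elements. It
is also stable under applying a $\mathbf C$-linear map $\ell:K\to\mathbf C$ to
all coefficients.

If $G\in Z$ has constant coefficients and weight $c'$, then
\[
\sum_{S,T}\omega_{ST}E_{ST}G=DG+\tfrac12c'G\in Z .
\]
The operator $E_{ST}$ shifts weights by $c_T'-c_S'$. Since such $G$ span $Z$, the
operator
\begin{equation}\label{eq:op}
\sum_{c_T'-c_S'=f'}\ell(\omega_{ST})\,E_{ST}
\end{equation}
preserves $Z$ for all $f$ and $\ell$.

Let $f'\neq0$. By Lemma \ref{lem:letters}(i), a suitable $\ell$ isolates any one
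facet pair in \eqref{eq:op}. This proves the claim for facets. For a decomposable
pair $(S,R)$, it follows from $E_{SR}=[E_{TR},E_{ST}]$. We may therefore delete
the facet pairs and the decomposable pairs from \eqref{eq:op}. By Lemma
\ref{lem:letters}(ii), a suitable $\ell$ isolates any one of the remaining pairs.
\end{proof}

\begin{theorem}\label{thm:exact}
For every nontrivial algebraic path $\gamma$ through a generic polyhedron with a
vertex,
\begin{align*}
\olin(\gamma)&=1+|A\cap B|+\bigl|\{c_v'\mid v\in B\text{ is a vertex}\}\bigr|,\\
\oalg(\gamma)&=1+|A\cap B|+\rho .
\end{align*}
\end{theorem}
\begin{proof}
\emph{The span of the derivatives.} Let $Z$ be the $K$-span of the $D^kX_P$
$(k\geq0)$. If a facet or ridge $T$ of $P$ is not in $B$, then $\omega_{PT}=0$;
for a ridge we use \eqref{eq:theta}. As $B$ is closed downward, $Z$ is contained
in the span of the $X_S$ with $S\in B\cup\{P\}$.

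Conversely, let $R\in B$ and choose $S$ as in Proposition \ref{prop:comb}(i). By
downward induction on the dimension we have $X_S\in Z$. Proposition
\ref{prop:stable} gives $X_R=E_{SR}X_S\in Z$. Hence
\begin{equation}\label{eq:span}
\sum_{k\geq0}K\varphi^{(k)}=\sum_{S\in B\cup\{P\}}Ku_S .
\end{equation}

\emph{Faces outside $A$.} If $S\notin A$, all $\omega_{ST}$ vanish. Then $u_S$ is
a nonzero constant multiple of $e^{-c_v/2}$, for any vertex $v$ of $S$. If
$S\in B$, then also $v\in B$.

Exponentials of elements of $K$ with distinct derivatives are linearly
independent over $K$. Indeed, differentiating a shortest relation would put $e^f$
in $K$ for a nonconstant $f$, contrary to Lemma \ref{lem:pole}. Applying this to
monomials, we see that the field $K_0=K(u_S\mid S\notin A)$ has transcendence
degree $\rho$ over $K$. It is generated by the $u_v$ with $v\in B$, since the
other $u_v$ are constant.

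\emph{Faces in $A$.} Each $S\in A$ has a facet or ridge $T$ with $c_T'\neq c_S'$.
Otherwise all $h_{ST}$ and, by \eqref{eq:theta}, all $\theta_{SR}$ would be
constant. Formula \eqref{eq:c}, applied in the affine hull of $S$, would then make
$c_U-c_S$ constant for every face $U\subset S$.

Let $I$ be the ideal of polynomial relations over $K$ among all the $u_S$. It is
$D$-stable, so $E_{ST}I\subset I$ for the pair just found. Since $u_T\neq0$, the
ideal $I$ is stable under $\partial/\partial X_S$ for every $S\in A$.

Expand an element of $I$ in the variables $X_S$ $(S\in A)$. Differentiation shows
that the coefficient of a monomial of highest degree lies in $I$. Subtracting
that term and repeating, we see that all coefficients lie in $I$. Thus the $u_S$
$(S\in A)$ are algebraically independent over $K_0$.

Finally, $P\in A\setminus B$ because $\gamma$ is nontrivial. Both formulas now
follow from \eqref{eq:span}.
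\end{proof}

\section{Holonomic Gradient Method}\label{sec:hgm}
We now minimize over the path. The lower bounds hold wherever the path starts and
however its initial value is obtained.

\subsection{The Simplex Case}
\begin{theorem}\label{thm:simplex}
Let $P\subset\mathbf R^d$ be a generic simplex, where $d\geq2$. Every algebraic
path $\gamma$ through $P$ on which $\varphi$ is not constant satisfies
\[
\olin(\gamma)\geq\oalg(\gamma)\geq2^{d-1}+1 .
\]
There is such a path for which both inequalities are equalities.
\end{theorem}
\begin{proof}
The bound follows from Theorem \ref{thm:exact} and Proposition
\ref{prop:comb}(ii).

Let $v_0,\dots,v_d$ be the vertices. Rotate $v_1$ about the affine hull of
$v_2,\dots,v_d$, using a rational parametrization of the circle. This changes the
length of the edge $v_0v_1$ and of no other edge. Then translate the simplex so
that the $d$ differences $|v_i|^2-|v_0|^2$ keep their original values. The
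translation solves a regular linear system, so the resulting path is algebraic.
It is nontrivial, since the length of an edge $S$ is $\sum_{T\lessdot S}h_{ST}$.

Let $S$ be a face which does not contain both $v_0$ and $v_1$. Its edge lengths
are constant. So are the differences
\[
|v_i-p_S|^2-|v_j-p_S|^2=|v_i|^2-|v_j|^2\qquad(v_i,v_j\in S),
\]
and these determine the position of $p_S$ relative to $S$. Hence
$c_v-c_S=|v-p_S|^2$ is constant for each vertex $v$ of $S$.

It follows that all these faces, including all vertices, have the same $c_S'$. So
$A$ is contained in the set of $2^{d-1}$ faces containing the edge $v_0v_1$. One
of these is $P\notin B$. Theorem \ref{thm:exact} gives
$\olin\leq1+(2^{d-1}-1)+1$.
\end{proof}

\subsection{The Simplicial Cone Case}
\begin{theorem}\label{thm:cone}
Let $P\subset\mathbf R^d$ be a generic polyhedron with a vertex, where $d\geq2$.
Every algebraic path $\gamma$ through $P$ on which $\varphi$ is not constant
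satisfies
\[
\olin(\gamma)\geq\oalg(\gamma)\geq2^{d-2}+1 .
\]
If $P$ is a simplicial cone, there is such a path for which both inequalities are
equalities.
\end{theorem}
\begin{proof}
The bound follows as before. For a cone, keep $b$ fixed and vary only the entries
$(1,2)$ and $(2,1)$ of $a^\top a$. The Cholesky decomposition, followed by a fixed
orthogonal map, lifts this to an algebraic path through $P$. A dihedral angle
varies, so the path is nontrivial by \eqref{eq:theta}.

By \eqref{eq:c}, every face in $B$ lies in both of the first two facets. There are
$2^{d-2}$ such faces, and \eqref{eq:span} gives $\olin\leq2^{d-2}+1$.
\end{proof}

\begin{remark}
For each combinatorial type, the statements about $\olin$ in Theorems
\ref{thm:exact}--\ref{thm:cone} hold outside a single algebraic hypersurface. In
particular they hold for a dense set of rational parameters.

To see this, note that simplicity, stability of the combinatorial type and the
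second assertion of Lemma \ref{lem:distinct} follow from finitely many polynomial
inequations. Lemma \ref{lem:transfer} is needed only for relations of the form
$c_S'=c_T'$, and hence for finitely many matrices $E$. These relations suffice for
Proposition \ref{prop:comb}(i). They also suffice for the lower bound, because the
number of distinct nonzero $c_v'$ is at least $\rho(y)$ for the resulting model
velocity $y$.
\end{remark}

\subsection{Initial Values}
Both paths in \cite[Section 5]{K} start at a point where $b=0$ and the matrices
$\alpha_J$ of all faces are regular. Such a starting point rules out any saving.

\begin{proposition}
Let $\gamma$ be an algebraic path with $\gamma(1)$ generic and with constant
combinatorial type for $0<t\leq1$. Suppose that all $c_S$ tend to zero as
$t\to0$. Then $\olin(\gamma)=\oalg(\gamma)=|\mathcal F|$.
\end{proposition}
\begin{proof}
A rational relation among the $c_S'$ $(S\neq P)$ integrates to the same relation
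among the $c_S(1)$. It is trivial by Lemma \ref{lem:distinct}. So $A$ consists of
all faces other than the vertices, $B$ consists of all proper faces, and $\rho$ is
the number of vertices. Apply Theorem \ref{thm:exact}.
\end{proof}

We do not supply an initial value for the optimal path of Theorem
\ref{thm:simplex}. The following scheme has explicit starting data and needs only
one more unknown.

\begin{proposition}
For every simplex in $\mathbf R^d$, generic or not, $\varphi$ is obtained by
solving $d$ successive linear initial value problems on $[0,1]$. Each has at most
$2^{d-1}+2$ unknowns, and its coefficients are algebraic functions which are
analytic on $[0,1]$. Each problem uses only the vertices $v_0,\dots,v_d$, the
number $e^{-|v_0|^2/2}$ and the results of the earlier problems.
\end{proposition}
\begin{proof}
Suppose that $u_S$ is known for all faces of the simplex with vertices
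$v_0,\dots,v_{k-1}$. At stage $k$, add the moving vertex $v(t)=v_0+t(v_k-v_0)$ and
apply \eqref{eq:ode} to the $2^k$ faces containing it. The other faces contribute
known inhomogeneous terms, which we absorb by one constant unknown.

If $S$ contains both $v(t)$ and $v_0$, then $u_S(0)=0$. The affine hull of $S$ is
fixed, and among its facets only the one opposite $v_0$ has a moving affine hull.
If $S$ contains $v(t)$ but not $v_0$, then $S$ is nondegenerate on all of $[0,1]$,
and $u_S(0)$ is the known integral over the face with $v_0$ in place of $v(t)$.
Thus all affine hulls and normals are analytic on $[0,1]$. By the proof of Lemma
\ref{lem:ode}, so are the coefficients.

For $k<d$ there are at most $2^{d-1}+1$ unknowns. For $k=d$ we need only $P$
itself, the $2^{d-1}$ faces containing $v(t)$ but not $v_0$, and the constant. By
the preceding description these form a closed system.
\end{proof}

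\section{Tukey--Kramer Studentized Range}\label{sec:range}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function.
The range of $d$ independent standard normal variables has the distribution
function
\[
F(t)=d\int_{\mathbf R}\phi(x)\bigl(\Phi(x+t)-\Phi(x)\bigr)^{d-1}dx
\qquad(t\geq0).
\]
For $k,l\geq1$ with $k+l\leq d$, put
\[
F_{kl}(t)=\frac{d!}{(d-k-l)!}\int_{\mathbf R}\phi(x)^k\phi(x+t)^l
\bigl(\Phi(x+t)-\Phi(x)\bigr)^{d-k-l}dx,
\]
and put $F_{kl}=0$ for $k+l>d$. We have $F'=F_{11}$. Replacing $x$ by
$x-lt/(k+l)$ and differentiating, we recover the system of \cite[Section 6]{K}:
\begin{equation}\label{eq:range}
F_{kl}'=-\frac{kl}{k+l}\,tF_{kl}+\frac l{k+l}F_{k+1,l}+\frac k{k+l}F_{k,l+1}.
\end{equation}
The substitution $x\mapsto-x-t$ gives $F_{kl}=F_{lk}$. We show that this symmetry
accounts for all possible linear reduction.

\begin{theorem}\label{thm:range}
For $d\geq2$, the least order of a homogeneous linear differential equation for
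$F$ with algebraic coefficients is $\lfloor d^2/4\rfloor+1$.
\end{theorem}
\begin{proof}
Take the $K$-vector space with basis $X$ and $X_{kl}=X_{lk}$, where $k,l\geq1$ and
$k+l\leq d$. Its dimension is
$1+\sum_{s=2}^d\lfloor s/2\rfloor=\lfloor d^2/4\rfloor+1$. Give $X$ level $1$ and
$X_{kl}$ level $k+l$. Define $D$ by $DX=X_{11}$ and by \eqref{eq:range}, and let
$N$ be the $K$-linear part of $D$ which raises the level.

Attach $c=0$ to $X$ and $c_{kl}=klt^2/(k+l)$ to $X_{kl}$. Along each nonzero entry
of $N$, the function $c$ increases by $\lambda t^2$ with $\lambda>0$, and
$W(\lambda t^2)$ contains the constants. So Lemma \ref{lem:echelon} applies, with
the basis ordered by decreasing level. Every $D$-stable subspace is therefore
stable under $N$ and under taking homogeneous components.

Distinct basis vectors of the same level have distinct weights. By induction on
the level, the $D$-stable subspace generated by $X$ is thus the whole space. It
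remains to show that the $D$-stable subspace $Z$ of linear relations among $F$ and
the $F_{kl}$ $(k\leq l)$ is zero.

The map $N$ is injective on each level $s<d$. This is clear for $s=1$. For
$s\geq2$, let $k$ be the least index such that $X_{k,s-k}$ occurs in a given
vector. Then $X_{k,s+1-k}$ occurs in its image.

Since $N$ is nilpotent, a nonzero $Z$ would contain a nonzero vector of level $d$.
A homogeneous component of it is a multiple of a single $X_{k,d-k}$. This is
impossible, since $F_{k,d-k}>0$.
\end{proof}

By \cite[Section 6]{K}, $F(t)$ is $d!$ times the probability content of a dilated
simplex of dimension $d-1$. For $d\geq5$ we have $\lfloor d^2/4\rfloor<2^{d-2}$.
Hence the genericity assumption in Theorem \ref{thm:simplex} cannot be omitted.

\begin{thebibliography}{99}
\bibitem{A} K.~Aomoto, Configurations and invariant Gauss--Manin connections of
integrals I, \emph{Tokyo J. Math.} 5 (1982), 249--287.

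\bibitem{CV} L.~de la Cruz and P.~Vanhove, Algorithm for differential equations
for Feynman integrals in general dimensions, arXiv:2401.09908.

\bibitem{DDMS} M.~Deneufch\^atel, G.~H.~E.~Duchamp, V.~Hoang Ngoc Minh and
A.~I.~Solomon, Independence of hyperlogarithms over function fields via algebraic
combinatorics, arXiv:1101.4497.

\bibitem{Ko} E.~R.~Kolchin, Algebraic groups and algebraic dependence,
\emph{Amer. J. Math.} 90 (1968), 1151--1164.

\bibitem{K16} T.~Koyama, Holonomic modules associated with multivariate normal
probabilities of polyhedra, \emph{Funkcial. Ekvac.} 59 (2016), 217--242.

\bibitem{K} T.~Koyama, Holonomic gradient method for the probability content of a
simplex region under a multivariate normal distribution, arXiv:1512.06564.

\bibitem{KT} T.~Koyama and A.~Takemura, Calculation of orthant probabilities by
the holonomic gradient method, arXiv:1211.6822.

\bibitem{N} H.~Nakayama, K.~Nishiyama, M.~Noro, K.~Ohara, T.~Sei, N.~Takayama and
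A.~Takemura, Holonomic gradient descent and its application to the
Fisher--Bingham integral, \emph{Adv. in Appl. Math.} 47 (2011), 639--658.

\bibitem{P} R.~L.~Plackett, A reduction formula for normal multivariate
integrals, \emph{Biometrika} 41 (1954), 351--360.

\bibitem{R} I.~S.~Reed, A class of multiple-error-correcting codes and the
decoding scheme, \emph{IRE Trans. Inform. Theory} 4 (1954), 38--49.
\end{thebibliography}

\end{document}
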